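# NOTHING, THEN EVERYTHING: THE TEST ORDER NEEDED TO CERTIFY INDEPENDENT UPGRADES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tests that upgrade at most $k$ of $m$ agents leave the fully upgraded team's value uncertain. For pair tests and a common exposure $p$, Anonymous (2027) proved that the anchored predictor is minimax over the activation class precisely when $(1-p)^{m-2}\ge1/2$. We find the exact condition for every test order and arbitrary exposures. We then show that, beyond this condition, the minimax error has a sharp transition at an explicit additive order $K=\sum_j\kappa(p_j)$. Below $K$, no estimator does appreciably better than a constant guess. Above $K$, an explicit affine estimator has vanishing error. The bounds hold for all teams, with absolute constants. The transition has width $O(K^{1/3})$, and this order is exact when exposures stay bounded below one half. For small exposures, there is a range of orders where the minimax error is exponentially small while the anchored error is exponentially large.

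## 1 INTRODUCTION

An operator who cannot test every mixture of old and new agents must choose how many to replace in each test. Larger tests reveal more interactions and require more configurations.

Take four agents with exposures $.1,.2,.25,.3$. Two such teams can both score 50% in every baseline, single, and pair test, and then score 62.35% and 37.65% when fully upgraded. Triple tests shrink the largest possible disagreement to 51.2% against 48.8%. These exact limits follow from Theorem 1 below, and they raise a general question: *which test order makes the full upgrade predictable, and which predictor should be used?*

Anonymous (2027) introduced the model and determined when the anchored predictor is optimal for pair tests with equal exposures. Our first result removes both restrictions. Our second treats the minimax error itself, including the regime where the anchored predictor is not optimal. Each agent contributes an explicit amount $\kappa(p_j)$ to the required test order. As the order passes the sum of these contributions, the worst-case error falls from nearly $1/2$ to nearly zero. Our third result finds the scale on which it falls.

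## 2 PROBLEM AND THE RECOVERY RADIUS

Agent $j\in[m]$ has exposure $p_j\in(0,1]$, and $q_j=1-p_j$. The return when the agents in $S$ are upgraded is $F(S)$. With $w_C=\prod_{j\in C}p_j\prod_{j\notin C}q_j$, the activation class is

$$\mathcal A(p)=\Big\{F:\ F(S)=\sum_{C\subseteq[m]}w_C\,u_{C,S\cap C},\quad 0\le u_{C,T}\le1\Big\}.\tag{1}$$

These are exactly the value tables of cooperative processes whose policy-change bounds give exposures $p$ (Anonymous, 2027, Theorem 1). Our proofs use only (1).

The order-$k$ data are the values $F(Q)$ with $|Q|\le k$. The minimax radius is

$$R_k=\inf_{\widehat F}\ \sup_{F\in\mathcal A(p)}\big|F([m])-\widehat F\big|,\tag{2}$$

where $\widehat F$ ranges over functions of those data. Write $\Delta_QF=\sum_{T\subseteq Q}(-1)^{|Q|-|T|}F(T)$. The anchored predictor and its worst-case error are

$$P_kF=\sum_{|Q|\le k}\Delta_QF,\qquad B_k=\sup_{F\in\mathcal A(p)}\big|F([m])-P_kF\big|.\tag{3}$$

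Since one can also guess $1/2$, we have $R_k\le\min\{B_k,1/2\}$.

Center the tables by $f=2F-1$ and $x_{C,T}=2u_{C,T}-1\in[-1,1]$. Call such a table *silent* if $f(Q)=0$ whenever $|Q|\le k$. The optimal-recovery principle (Micchelli & Rivlin, 1977; Anonymous, 2027, Theorem 3) states that

$$2R_k=\max\{f([m]):\ f\text{ silent}\}.\tag{4}$$

## 3 WHEN THE ANCHORED PREDICTOR IS MINIMAX

**Theorem 1** (Exact threshold for all orders and exposures)**.** *For $0\le k<m$ and $p\in(0,1]^m$,*

$$R_k=B_k\quad\Longleftrightarrow\quad\prod_{j\notin J}(1-p_j)\ge\tfrac12\ \text{ for every }J\subseteq[m]\text{ with }|J|=k.\tag{5}$$

Attaining $B_k$ forces a parity pattern in every stratum $C$ with $|C|>k$. On the tested sets, these patterns expand into parities of at most $k$ agents, and each can be cancelled in its own stratum. An induction shows that if the strata of size $k$ have room for this cancellation, so do all smaller strata. The proof is in Appendix A.

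Only the $m-k$ largest exposures need checking. The case $k=2$ with equal exposures is Theorem 4 of Anonymous (2027). For unequal exposures and $k=2$, that paper gives a sufficient condition with $4/5$ in place of $1/2$. For $m=k+1$, its construction requires $p_j\le(1+2^k)^{-1}$, whereas the exact condition is $p_j\le1/2$.

## 4 WHAT HIGHER-ORDER DATA DETERMINE

### 4.1 An additive critical order

For $0<p<1/2$ and $q=1-p$, define

$$y_p(\xi)=\operatorname{artanh}\xi+\operatorname{arsinh}\frac{q\,\xi}{p\sqrt{1-\xi^2}},\qquad|\xi|<1.\tag{6}$$

There is a unique $a\in(0,1)$ for which $Y(\phi)=y_p(a\sin\phi)$ satisfies

$$\int_0^{\pi/2}\frac{Y(\phi)}{\sin\phi}\,d\phi=\frac{\pi^2}{2}\tag{7}$$

(Lemma 5). With this $a$, set

$$\kappa(p)=\frac a\pi\int_0^{\pi/2}Y(\phi)\sin\phi\,d\phi,\qquad\gamma(p)=-\frac a{16\pi}\int_0^{\pi/2}\frac{Y''(\phi)}{\sin\phi}\,d\phi.\tag{8}$$

For $p\ge1/2$, set $\kappa(p)=1$ and $\gamma(p)=0$. The team's *critical order* and *window scale* are

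$$K=\sum_j\kappa(p_j),\qquad\sigma=\Big(\sum_j\gamma(p_j)\Big)^{1/3}.$$

Appendix B shows that $p/5\le\kappa(p)\le4p$. As $p\to0$, quadrature gives $\kappa(p)\approx3.26\,p$. No proof uses this numerical value.

**Theorem 2** (Sharp transition of the minimax radius)**.** *There are absolute constants $c_1,c_2>0$ such that, for all $m$, all $p\in(0,1]^m$, and all integers $k\ge0$,*

$$R_k\ \ge\ \frac12-\frac{c_1K}{(K-k)^3}\qquad\text{if }k<K,\tag{9}$$

$$R_k\ \le\ \frac12\exp\Big(-c_2\frac{(k+1-K)^{3/2}}{(k+1)^{1/2}}\Big)\qquad\text{if }k+1>K.\tag{10}$$

*The explicit affine estimator (25) achieves the bound in (10).*

Both bounds come from one holomorphic map of the unit disc per agent. Evaluating the table along these maps gives a bounded analytic function whose first $k+1$ Taylor coefficients are observed, and this yields the estimator. The boundary phases of the same maps define product reward tables. A band-limited average of those tables is silent and has nearly maximal full value.

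The theorem applies directly to certification. The restriction of $F$ to subsets of a target $S$ lies in $\mathcal A(p_S)$, whose critical order is at most $K$. Hence the same data estimate *every* mixed deployment within the bound (10). When $K-k\gg K^{1/3}$, two teams score exactly $1/2$ on all tests while their full values approach zero and one.

### 4.2 The width of the transition

Let $\Lambda(\tau)$ be the norm of the operator on $L^2(0,\infty)$ with kernel $\operatorname{Ai}(\tau+v+v')$, where $\operatorname{Ai}$ is the Airy function.

**Theorem 3** (Cube-root window)**.** *Fix $\bar p<1/2$. Along any sequence of teams with all $p_j\le\bar p$ and $K\to\infty$, we have $\sigma=\Theta(K^{1/3})$. If $(k-K)/\sigma\to\tau\in\mathbb R$, then*

$$0<\Lambda(\tau)\le\liminf2R_k\le\limsup2R_k\le\exp\big(-\tfrac23\max\{\tau,0\}^{3/2}\big).\tag{11}$$

*Moreover, $\log\Lambda(\tau)\sim-\frac23\tau^{3/2}$ as $\tau\to\infty$.*

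For every fixed $\tau>0$, the radius therefore stays away from both $0$ and $1/2$. The exponent $1/3$ cannot be reduced, and the tail constant $2/3$ is exact.

### 4.3 What anchored extrapolation loses

The comparisons tabulated by Anonymous (2027, Table 3) show gains of at most about 15% over the benchmark $\min\{B_k,1/2\}$. At higher orders the gain can be exponential.

**Corollary 4** (Exponential separation)**.** *Fix $4<b<2e$ and a common exposure $p>0$ with $bp<\log(2e/b)$. Let $k+1=\lceil bpm\rceil$. For some $c>0$ and all large $m$,*

$$R_k\le e^{-cm},\qquad B_k\ge e^{cm}.\tag{12}$$

For example, at $p=.02$ this applies to tests that replace up to 9% of the agents.

## 5 CONNECTIONS TO EARLIER WORK

The closest work is Anonymous (2027), which supplies the activation class, the formula for $B_k$, and the specialization (4). Our necessity proof for Theorem 1 extends its cancellation argument. Our witness reduces to its witness for pairs with equal exposures. The parity expansion and the induction are the additional steps.

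Activation is an erasure channel acting on version labels. Complex analysis of linear programs for this channel is established in lossy population recovery (Moitra & Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). Our construction for $p\ge1/2$ is the natural unbiased estimator of that literature, where the limited resource is sample size. Related questions about order arise in approximate inclusion–exclusion (Linial & Nisan, 1990) and for multiple zeros of polynomials with bounded coefficients (Borwein et al., 1999).

Several ideas in the proof of Theorem 2 are borrowed. Pairing a holomorphic disc with a holomorphic family of supporting functionals follows Lempert (1981). Our disc was suggested by the relation between prescribed vanishing and Hele-Shaw flow (Ross & Witt Nyström, 2015). The integrals defining $a$ and $\kappa$ have the form familiar from weighted equilibrium measures (Saff & Totik, 1997). Condition (7) resembles the saturation of a lattice constraint in the Douglas–Kazakov transition (see Liechty, 2012). The multipliers in (25) are classical for bounded analytic functions (Babenko, 1958; see also Osipenko, 1976). The appendices prove everything needed from these ideas.

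## 6 LIMITATIONS AND CONCLUSION

The results concern exact means and worst-case data. They do not bound sampling cost, and order-$k$ testing uses $\sum_{l\le k}\binom ml$ configurations. We have not optimized $c_1$ and $c_2$, so small teams violating (5) are still best handled by the linear program (4). Theorem 3 brackets the radius inside the window but does not identify a limiting profile.

Within this model, the exposures settle two choices before any test is run. Condition (5) says whether the anchored predictor can be improved, and $K$ says how large the tests must be for any predictor to succeed.

## REFERENCES

Anonymous. Better agents, worse teams: When low-order tests certify independent upgrades. Submission to ICLR, 2027.

K. I. Babenko. Best approximations to a class of analytic functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 22, 1958.

P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.*, 79, 1999.

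A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.

L. Lempert. La métrique de Kobayashi et la représentation des domaines sur la boule. *Bull. Soc. Math. France*, 109, 1981.

K. Liechty. Nonintersecting Brownian motions on the half-line and discrete Gaussian orthogonal polynomials. *J. Stat. Phys.*, 147, 2012. arXiv:1111.4239.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1977.

A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013. arXiv:1302.1515.

K. Yu. Osipenko. Best approximation of analytic functions from information about their values at a finite number of points. *Math. Notes*, 19:17–23, 1976.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017. arXiv:1702.05574.

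J. Ross and D. Witt Nyström. The Hele-Shaw flow and moduli of holomorphic discs. *Compositio Math.*, 151, 2015. arXiv:1212.2337.

E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

## A FULL PROOF OF THE EXACT THRESHOLD

### A.1 Forced signs

Let $\Phi$ be a set function and $|C|>k$. Expanding the differences and using $\sum_{l\le d}(-1)^l\binom nl=(-1)^d\binom{n-1}d$ gives

$$\sum_{Q\subseteq C,\,|Q|\le k}\Delta_Q\Phi=\sum_{T\subseteq C,\,|T|\le k}(-1)^{k-|T|}\binom{|C|-|T|-1}{k-|T|}\Phi(T).\tag{13}$$

The function $S\mapsto x_{C,S\cap C}$ has $\Delta_Q=0$ unless $Q\subseteq C$. Consequently,

$$f([m])-P_kf=\sum_{|C|>k}w_C\Big[x_{C,C}+\sum_{T\subseteq C,\,|T|\le k}(-1)^{k+1-|T|}\binom{|C|-|T|-1}{k-|T|}x_{C,T}\Big].\tag{14}$$

All these binomial coefficients are positive. Thus (14) attains its maximum $2B_k$ exactly when every stratum with $|C|>k$ and $w_C>0$ satisfies

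$$x_{C,C}=1,\qquad x_{C,T}=(-1)^{k+1-|T|}\quad(|T|\le k).\tag{15}$$

A silent table has $P_kf=0$. By (4), $R_k=B_k$ holds if and only if some silent table satisfies (15).

### A.2 Necessity

Take such a table and a set $J$ of size $k$. Then

$$0=\Delta_Jf=\sum_{C\supseteq J}w_C\sum_{T\subseteq J}(-1)^{k-|T|}x_{C,T}\le2^k\Big(w_J-\sum_{C\supsetneq J}w_C\Big)=2^k\Big(\prod_{j\in J}p_j\Big)\Big(2\prod_{j\notin J}q_j-1\Big).$$

This gives the condition in (5).

### A.3 Sufficiency

Assume the condition in (5). Every agent lies outside some $k$-set, so all $q_j\ge1/2$. Put $\rho_j=p_j/q_j$ and $\rho^E=\prod_{j\in E}\rho_j$. For $|D|\le k$, define

$$h_D=\sum_{\varnothing\ne E\subseteq[m]\setminus D}\binom{|E|-1}{k-|D|}\rho^E\ \ge0.$$

Use (15) in strata with $|C|>k$, setting their other entries to zero. In strata with $|D|\le k$, put $x_{D,T}=(-1)^{|D|+|T|}h_D$.

**The tested values vanish.** Fix $|Q|\le k$. The function $\Phi(C)=(-1)^{|C\cap Q|}$ depends on at most $k$ coordinates, so the left side of (13) equals $\Phi(C)$. Since $w_{D\cup E}=w_D\rho^E$ for disjoint $D$ and $E$, the large strata contribute

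$$(-1)^{k+1}\sum_{|C|>k}w_C(-1)^{|C\cap Q|}=-\sum_{|D|\le k}w_Dh_D(-1)^{|D|+|D\cap Q|}$$

to $f(Q)$. The small strata cancel this sum term by term.

**The entries lie in $[-1,1]$.** We prove $h_D\le1$ by downward induction on $|D|$. If $|J|=k$, then

$$\sum_{j\notin J}\rho_j\le h_J=\prod_{j\notin J}q_j^{-1}-1\le1.\tag{16}$$

Now let $l=k-|D|\ge1$ and $n=m-|D|>l$. Averaging (16) over the $k$-sets $J\supseteq D$ gives $\sum_{j\notin D}\rho_j\le n/(n-l)$. For $2\le|E|\le n$,

$$|E|\binom{|E|-2}{l-1}=\frac{l\,|E|}{|E|-1}\binom{|E|-1}{l}\ge\frac{l\,n}{n-1}\binom{|E|-1}{l}.$$

The left side is the coefficient of $\rho^E$ in $\sum_{j\notin D}\rho_jh_{D\cup\{j\}}$. The induction hypothesis therefore gives

$$\frac{l\,n}{n-1}\,h_D\le\sum_{j\notin D}\rho_jh_{D\cup\{j\}}\le\frac n{n-l}.$$

Hence $h_D\le(n-1)/(l(n-l))\le1$, because $1\le l\le n-1$. The table is admissible, silent, and satisfies (15). This proves Theorem 1. □

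## B HOLOMORPHIC CONSTRUCTIONS FOR ONE AGENT

All constants in $O(\cdot)$ are absolute, as are the small positive numbers $\psi_0$ and $\delta_0$. In particular, none depends on $p$. Let $\mathcal H$ denote the functions holomorphic near the closed unit disc and real on $[-1,1]$. Sections B.1 and B.2 assume $0<p<1/2$.

### B.1 The angle map

Solving for $y$ shows that $y_p$ is the inverse of

$$y\longmapsto\frac{p\sinh y}{q+p\cosh y}=\frac d{dy}\log(q+p\cosh y).\tag{17}$$

Differentiating (6) also gives $y_p=2\operatorname{artanh}+\tilde y$, where $\tilde y(0)=0$ and

$$\tilde y'(\xi)=\frac{1-2p}{\varrho(q+\varrho)},\qquad\varrho=\sqrt{p^2+(1-2p)\xi^2}.\tag{18}$$

Thus $\tilde y$ is increasing and concave on $[0,1)$.

**Lemma 5** (Angle map)**.**

1. *Equation (7) has a unique solution, and $p<a<12p$. Also $Y(\phi)\ge\frac45\sin\phi$ on $[0,\pi]$, and $\kappa\ge p/5$.*
2. *There is an odd $\theta\in\mathcal H$ with $\operatorname{Im}\theta(e^{i\phi})=Y(\phi)$, $\theta(1)=\pi$, and $\kappa=a\theta'(0)/4$. The zeros of $\sin\theta$ in the closed disc are $0$ and $\pm1$, and they are simple.*
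3. *For complex $|\psi|\le\psi_0$, the function $\theta(e^{i\psi/2})$ is holomorphic and equals $\pi+id_1\psi/2-d_2\psi^2/8+O(|\psi|^3)$. Here $\frac45\le d_1=O(1)$, $\frac{1-2p}3\le d_2=O(1)$, and $\gamma=ad_2/32$.*

*Proof.* (1) Differentiation in $a$ shows that $\int_0^{\pi/2}2\operatorname{artanh}(a\sin\phi)/\sin\phi\,d\phi=\pi\arcsin a$. By (18), the integral in (7) therefore increases continuously and strictly from zero to a limit above $\pi^2/2$. This gives existence and uniqueness.

For $0\le\xi\le p$, (6) gives $y_p(\xi)\le4\xi/(3p)$. The integral at $a=p$ is thus at most $2\pi/3$, so $a>p$. The map (17) is at most $p\sinh y$ for $y\ge0$. By concavity of $\operatorname{arsinh}$,

$$Y(\phi)\ge\operatorname{arsinh}\big(\tfrac ap\sin\phi\big)\ge\operatorname{arsinh}(a/p)\sin\phi\qquad(0\le\phi\le\pi).$$

Now (7) gives $a/p\le\sinh\pi<12$. Since $\operatorname{arsinh}1>4/5$, the bounds on $Y$ and $\kappa$ follow.

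(2) The function $Y$ is real analytic, odd, and symmetric about $\pi/2$. Hence $Y=\sum_{n\text{ odd}}b_n\sin n\phi$ with exponentially decaying coefficients. Put $\theta(\zeta)=\sum b_n\zeta^n$. For odd $n$, $\int_0^{\pi/2}\sin n\phi/\sin\phi\,d\phi=\pi/2$. Equations (7) and (8) then give

$$\theta(1)=\pi,\qquad\kappa=\frac{ab_1}4,\qquad\gamma=\frac a{32}\sum n^2b_n.$$

By the maximum principle, $\operatorname{Im}(\theta(\zeta)-\frac45\zeta)\ge0$ on the upper half-disc. So $\theta$ is real only on $[-1,1]$. There $\theta'\ge4/5$, and $\theta$ runs from $-\pi$ to $\pi$. This identifies the zeros of $\sin\theta$.

(3) For $|\zeta|<1$,

$$\theta(\zeta)=\frac i{2\pi}\int_{-\pi}^{\pi}\frac{e^{i\phi}+\zeta}{e^{i\phi}-\zeta}\,Y(\phi)\,d\phi,$$

and $\int_{-\pi}^\pi|Y|\le2\pi^2$ by (7). For complex $|\phi|\le1/50$ we have $|a\sin\phi|<p/4$, so (6) shows that $Y$ is holomorphic and bounded by one there. Replace the segment $[-1/50,1/50]$ by the lower semicircle with the same endpoints. On the new contour, $|e^{i\phi}-1|$ exceeds a positive absolute constant. Thus $\theta$ is holomorphic and $O(1)$ on a disc of absolute radius about $1$. Cauchy's estimates give the expansion, with $d_1=\theta'(1)$ and $d_2=\sum n^2b_n$.

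It remains to bound $d_2=-\frac2\pi\int_0^{\pi/2}Y''/\sin\phi\,d\phi$ from below. Write $a=2u/(1+u^2)$ with $0<u<1$. The summand $2\operatorname{artanh}(a\sin\phi)=\operatorname{Im}\,4\arctan(ue^{i\phi})$ of $Y$ contributes $4u(1-u^2)/(1+u^2)^2>0$. For the other summand, concavity and (18) give

$$-\frac{d^2}{d\phi^2}\tilde y(a\sin\phi)\ge a\tilde y'(a)\sin\phi\ge\frac{1-2p}{2\sqrt2}\sin\phi,$$

since $\varrho\le\sqrt2\,a$ and $q+\varrho\le2$. □

### B.2 A supporting identity

Put $z=\zeta^2$ and define

$$t(z)=\sin^2\frac{\theta(\zeta)}2,\qquad g(z)=\frac{a(\zeta^{-1}-\zeta)}{\sin\theta(\zeta)}.$$

Both expressions are even in $\zeta$. By Lemma 5, $t$ and $zg$ belong to $\mathcal H$. In the closed disc, $t=0$ only at $z=0$, and $t=1$ only at $z=1$. Near zero, $t\sim b_1^2z/4$ and $g\sim a/(b_1z)$, so $gt'$ has residue $\kappa$. We may therefore define $W\in\mathcal H$ by

$$W'=gt'-\kappa/z,\qquad W(1)=0.$$

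For $s\in\mathbb C$, let $N(s)=q+p|1-s|+p|s|$, which is at least one. On the circle $\zeta=e^{i\phi}$ we have $|t|+|1-t|=\cosh Y$, so $N(t)=q+p\cosh Y$. By (17), $a\sin\phi=p\sinh Y/N(t)$. Also $g\,dt=-ia\sin\phi\,d\theta$ along the circle. It follows that $d\operatorname{Re}W=a\sin\phi\,dY=d\log N(t)$, and hence

$$|e^{W}|=N(t)\qquad(|z|=1).\tag{19}$$

For $|z|=1$ and $z\ne1$,

$$\frac{|t|}t-\frac{|1-t|}{1-t}=\frac{\sin(\bar\theta/2)}{\sin(\theta/2)}-\frac{\cos(\bar\theta/2)}{\cos(\theta/2)}=\frac{-2i\sinh Y}{\sin\theta}=\frac{N(t)\,g}p.$$

At these points, for every $s\in\mathbb C$,

$$N(t)\big(1+(s-t)g\big)=q+p(1-s)\frac{|1-t|}{1-t}+ps\frac{|t|}t.\tag{20}$$

Indeed, both sides are affine in $s$, have the same slope, and agree at $s=t$.

Now write $z=e^{i\psi}$ with complex $|\psi|\le\psi_0$, decreasing $\psi_0$ if necessary. Lemma 5 gives

$$1-t=-\frac{d_1^2}{16}\psi^2+O(|\psi|^3),\qquad g=\frac{2a}{d_1}-\frac{iad_2}{2d_1^2}\psi+O(p|\psi|^2).\tag{21}$$

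The function $W+i\kappa\psi+(1-t)g$ vanishes at $\psi=0$, and its derivative in $\psi$ is $(1-t)\,dg/d\psi$. By (21) and Cauchy's estimates, this derivative is $i\gamma\psi^2+O(p|\psi|^3)$. Therefore

$$W+(1-t)g=-i\kappa\psi+\tfrac i3\gamma\psi^3+O(p|\psi|^4).\tag{22}$$

The absence of a quadratic term in (22) produces the cube-root window.

### B.3 Factors for the two bounds

**Lemma 6** (Reward factors)**.** *For each $p\in(0,1]$ there are functions $\alpha,\beta$ with $\alpha,z\beta\in\mathcal H$, and measurable functions $\chi_*,\chi_0,\chi_1$ of modulus at most one on the unit circle, such that*

$$\alpha+\beta s=q\chi_*+p(1-s)\chi_0+ps\chi_1\qquad(|z|=1,\ z\ne1,\ s\in\mathbb C).$$

*For complex $|\psi|\le\psi_0$,*

$$(\alpha+\beta)(e^{i\psi})=\exp\big(-i\kappa\psi+\tfrac i3\gamma\psi^3+O(p|\psi|^4)\big).$$

*Proof.* For $p\ge1/2$, take $\alpha=0$, $\beta=1/z$, and $(\chi_*,\chi_0,\chi_1)=z^{-1}(1,-q/p,1)$.

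For $p<1/2$, take $\alpha=e^W(1-tg)$, $\beta=e^Wg$, and

$$(\chi_*,\chi_0,\chi_1)=\frac{e^W}{N(t)}\Big(1,\frac{|1-t|}{1-t},\frac{|t|}t\Big).$$

The first assertion follows from (19) and (20). The second follows from (22), because $\alpha+\beta=e^W(1+(1-t)g)$ and $(1-t)g=O(p|\psi|^2)$. □

**The bound $\kappa\le4p$.** The function $H(z)=\alpha(z)+\beta(z)(2z-z^2)$ belongs to $\mathcal H$. On the circle, $|2-z|\le1+|1-z|^2$, so Lemma 6 gives

$$\operatorname{Re}H\le q+p|1-z|^2+p|2-z|\le1+4p(1-\operatorname{Re}z).$$

The maximum principle yields $H(r)\le1+4p(1-r)$ for $0<r<1$. As $r\uparrow1$,

$$H(r)=(\alpha+\beta)(r)-(1-r)^2\beta(r)=1+\kappa(1-r)+o(1-r).$$

Hence $\kappa\le4p$.

**Lemma 7** (Estimator factors)**.** *Let $p\in(0,1]$, $0<\delta\le\delta_0$, and $r=e^{-\delta}$. There are $U,V\in\mathcal H$ with $V(0)=0$, $U(r)=V(r)=1$, and*

$$q|U|+p|U-V|+p|V|\le\exp\big(\kappa\delta+\tfrac13\gamma\delta^3+O(p\delta^4)\big)\qquad(|z|=1).$$

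*Proof.* For $p\ge1/2$, take $U=V=z/r$.

For $p<1/2$, put $\eta=1/t(r)-1$. By (21), $0<\eta=O(\delta^2)$. Define

$$\tilde t=(1+\eta)t,\qquad\widetilde W=W+\eta tg,\qquad U=e^{\widetilde W(r)-\widetilde W},\qquad V=U\tilde t.$$

These functions lie in $\mathcal H$ and have the required values. The quantity to be bounded is $|U|N(\tilde t)$.

Fix $z=e^{i\psi}$ with $\psi$ real and $0<|\psi|\le\pi$. Write $\nu=1-t$ and

$$\Omega=(1-\tilde t)\frac{|\nu|}\nu=(1+\eta)|\nu|-\eta\frac{\bar\nu}{|\nu|}.$$

Taking real parts in (20) at $s=\tilde t$ gives

$$N(\tilde t)=N(t)\big(1+\eta\operatorname{Re}(tg)\big)+p\big(|\Omega|-\operatorname{Re}\Omega\big).\tag{23}$$

We claim that $\operatorname{Re}\Omega\ge|\nu|/2$ and $(\operatorname{Im}\nu)^2/|\nu|^3=O(1)$. Note first that

$$|\nu|=|\cos(\theta/2)|^2\ge\sinh^2(Y/2)\ge\tfrac4{25}\sin^2(\psi/2).$$

If $|\psi|\le\psi_0$ and $\psi_0$ is small, then (21) gives $\operatorname{Re}\nu<0$ and $\operatorname{Im}\nu=O(|\psi|^3)$, which proves both claims. If $|\psi|>\psi_0$, then $|\nu|$ exceeds a positive absolute constant. Both claims then hold once $\delta_0$ is small enough that $\eta\le|\nu|/2$.

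It follows that

$$|\Omega|-\operatorname{Re}\Omega\le\frac{(\operatorname{Im}\Omega)^2}{2\operatorname{Re}\Omega}\le\eta^2\frac{(\operatorname{Im}\nu)^2}{|\nu|^3}=O(\delta^4).$$

Insert this in (23), and use $N(t)\ge1$, $1+x\le e^x$, and (19). The result is $N(\tilde t)\le\exp(\operatorname{Re}\widetilde W+O(p\delta^4))$. Thus $|U|N(\tilde t)\le\exp(\widetilde W(r)+O(p\delta^4))$, and continuity covers $z=1$.

Finally, $\widetilde W(r)=W(r)+(1-t(r))g(r)$. By (22) at $\psi=i\delta$, this equals $\kappa\delta+\gamma\delta^3/3+O(p\delta^4)$. □

## C FULL PROOFS OF THE TRANSITION BOUNDS

Index a pair $T\subseteq C$ by the word $\omega\in\{*,0,1\}^m$ that equals $*$ outside $C$, $0$ on $C\setminus T$, and $1$ on $T$. The multi-affine extension of a centered table is

$$\sum_Q\Delta_Qf\prod_{j\in Q}s_j=\sum_\omega x_\omega\prod_{\omega_j=*}q_j\prod_{\omega_j=0}p_j(1-s_j)\prod_{\omega_j=1}p_js_j.\tag{24}$$

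This is a polynomial identity, since both sides are multi-affine and equal $f(S)$ at the indicator of $S$. Lemma 5 and the definitions for $p\ge1/2$ give $\sum_jp_j\le5K$ and $0\le\sigma^3=O(K)$.

### C.1 The estimator and the upper bound

Fix $0<\delta\le\delta_0$, put $r=e^{-\delta}$, and take $U_j,V_j$ from Lemma 7. Define

$$G(z)=\sum_Q\Delta_Qf\prod_{j\in Q}V_j(z)\prod_{j\notin Q}U_j(z)=\sum_{l\ge0}G_lz^l.$$

Then $G(r)=f([m])$. Substitute $s_j=V_j/U_j$ in (24), clear denominators, and use $|x_\omega|\le1$. On the unit circle this gives

$$|G|\le\prod_j\big(q_j|U_j|+p_j|U_j-V_j|+p_j|V_j|\big)\le\exp\big(K\delta+\tfrac13\sigma^3\delta^3+O(K\delta^4)\big).$$

Since $V_j(0)=0$, the coefficients $G_0,\dots,G_k$ involve only $\Delta_Qf$ with $|Q|\le k$. They are real affine functions of the data, and so is

$$\widehat F=\frac12+\frac12\sum_{l=0}^k\big(r^l-r^{2k+2-l}\big)G_l.\tag{25}$$

Its error satisfies

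$$2\big(F([m])-\widehat F\big)=r^{k+1}\sum_{l\ge0}r^{|l-k-1|}G_l.$$

The sum is the Poisson integral at $r$ of $z^{-k-1}G(z)$, so its modulus is at most $\max_{|z|=1}|G|$. Therefore

$$2R_k\le2\sup_F\big|F([m])-\widehat F\big|\le\exp\big(-(k+1-K)\delta+\tfrac13\sigma^3\delta^3+O(K\delta^4)\big).\tag{26}$$

Suppose $\lambda=k+1-K>0$. The exponent is at most $-\lambda\delta+c_3(k+1)\delta^3$ for an absolute constant $c_3$. Choose

$$\delta=\epsilon\sqrt{\lambda/(k+1)},\qquad\epsilon=\min\{\delta_0,(2c_3)^{-1/2}\}.$$

This proves (10) with $c_2=\epsilon/2$.

### C.2 Silent tables and the lower bound

Take the functions of Lemma 6 for each agent, and put $L(\psi)=\prod_j(\alpha_j+\beta_j)(e^{i\psi})$ for real $\psi$. Each factor has modulus at most one. Suppose $h\in L^1(\mathbb R)$ satisfies

$$\|h\|_1\le1,\qquad\int_{\mathbb R}h(\psi)e^{in\psi}\,d\psi=0\quad\text{for all integers }n\ge-k.\tag{27}$$

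Define

$$x_\omega=\operatorname{Re}\int_{\mathbb R}h(\psi)\prod_j\chi_{j,\omega_j}(e^{i\psi})\,d\psi\in[-1,1].$$

By (24) and Lemma 6, the resulting table is

$$f(S)=\operatorname{Re}\int_{\mathbb R}h(\psi)\prod_{j\in S}(\alpha_j+\beta_j)(e^{i\psi})\prod_{j\notin S}\alpha_j(e^{i\psi})\,d\psi.$$

If $|S|\le k$, the product belongs to $z^{-k}\mathcal H$. Its Laurent series converges uniformly on the circle, so (27) gives $f(S)=0$. The table is therefore silent. Multiplying $h$ by a constant phase and applying (4) yields

$$2R_k\ge\Big|\int_{\mathbb R}h(\psi)L(\psi)\,d\psi\Big|.\tag{28}$$

Now suppose $\lambda=K-k>0$. If $K<1$, then $k=0$ and (9) is trivial for $c_1\ge1/2$. Assume $K\ge1$.

Let $\varphi$ be the probability density proportional to $(\sin(u/6)/u)^6$. It has a finite third absolute moment, and its Fourier transform vanishes outside $(-1,1)$. Set

$$h(\psi)=e^{iK\psi}\lambda\varphi(\lambda\psi).$$

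This satisfies (27), because $K+n\ge\lambda$ for $n\ge-k$.

For numbers of modulus at most one, $|\prod z_j-1|\le\sum|z_j-1|$. Lemma 6 thus gives $|e^{iK\psi}L(\psi)-1|=O(K|\psi|^3)$ for $|\psi|\le\psi_0$. The same estimate holds for $|\psi|>\psi_0$, since the left side is at most two and $K\ge1$. By (28),

$$2R_k\ge1-O(K)\int_{\mathbb R}|\psi|^3\lambda\varphi(\lambda\psi)\,d\psi=1-O(K/\lambda^3).$$

This proves (9) and completes the proof of Theorem 2. □

### C.3 The window

If all $p_j\le\bar p$, Lemma 5 gives $\gamma(p_j)\ge(1-2\bar p)p_j/96$. Together with $\kappa(p_j)\le4p_j$ and $\sigma^3=O(K)$, this shows that $\sigma^3=\Theta(K)$. In particular, $K/\sigma^4\to0$.

For $\tau>0$, take $\delta=\sqrt\tau/\sigma$ in (26). The exponent tends to $-\frac23\tau^{3/2}$. For $\tau\le0$, the upper bound in (11) is just $2R_k\le1$.

For the lower bound, take a real $\xi\in C_c^\infty(0,\infty)$ with $\|\xi\|_2=1$, and set

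$$\hat\xi(u)=\int\xi(v)e^{iuv}\,dv,\qquad h(\psi)=\frac\sigma{2\pi}e^{i(k+1)\psi}\,\hat\xi(\sigma\psi)^2.$$

Plancherel's theorem gives $\|h\|_1=1$. The integral in (27) equals $(\xi*\xi)(-(k+1+n)/\sigma)$, which is zero for $n\ge-k$.

By Lemma 6, $e^{i(k+1)u/\sigma}L(u/\sigma)\to e^{i\tau u+iu^3/3}$ for each real $u$, and its modulus is at most one. Dominated convergence and the Fourier representation of $\operatorname{Ai}$ give

$$\int hL\ \longrightarrow\ \frac1{2\pi}\int\hat\xi(u)^2e^{i\tau u+iu^3/3}\,du=\iint\xi(v)\xi(v')\operatorname{Ai}(\tau+v+v')\,dv\,dv'.$$

The kernel is real and symmetric, so the supremum over $\xi$ of the absolute value of this form is $\Lambda(\tau)$. By (28), $\liminf2R_k\ge\Lambda(\tau)$.

The Airy function is positive and decreasing on $[0,\infty)$. Testing the operator on the indicator of $(0,1)$ gives $\Lambda(\tau)\ge\operatorname{Ai}(\tau+2)>0$ for $\tau\ge0$. Translating test functions shows that $\Lambda$ is nonincreasing, so it is positive everywhere.

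Finally, $\log\operatorname{Ai}(\tau+2)\sim-\frac23\tau^{3/2}$, while (11) gives $\log\Lambda(\tau)\le-\frac23\tau^{3/2}$ for $\tau>0$. This proves Theorem 3. □

### C.4 Separation from the anchored predictor

In Corollary 4, $K\le4pm$, so $k+1-K\ge(b-4)pm$. The bound on $R_k$ follows from (10).

For $B_k$, we use an identity that also appears in Anonymous (2027, Appendix B):

$$\binom nl\binom{n-l-1}{k-l}=\binom n{k+1}\binom{k+1}l\frac{k+1-l}{n-l}\qquad(0\le l\le k<n).$$

For $n\le m$, the last fraction is at least $1/m$. Summing the absolute coefficients in (14) gives

$$2B_k\ge\frac{2^k}m\sum_Cw_C\binom{|C|}{k+1}=\frac{2^k}m\binom m{k+1}p^{k+1}.$$

Put $x=bp$, which is less than one. Stirling's formula and $-\log(1-x)\ge x$ yield

$$\liminf_{m\to\infty}\frac{\log B_k}m\ge x\log\frac{2p}x-(1-x)\log(1-x)\ge x\Big(\log\frac{2e}b-x\Big)>0.$$

This proves Corollary 4. □
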